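# Beyond the Tree Property: Classifying String Constraints by Their Concatenation Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string constraint with concatenation and regular membership consists of a *shape*, which is a set of equations $x=yz$, and one automaton for each variable. We classify the complexity of satisfiability by the shape, with the automata unrestricted. Two parameters decide it: the treewidth of the dependence graph, and the *thickness*, the largest number of string positions that the equations can force to be equal.

For every fixed constant-free system of word equations, satisfiability is in NL if the thickness is finite and PSPACE-complete otherwise. For every decidable class of shapes, with the size of the shape as parameter, satisfiability is in polynomial time, W[1]-complete, XNL-complete, or PSPACE-complete on a single member. Assuming FPT ≠ W[1], it is in polynomial time exactly when thickness and treewidth are both bounded. Under the Strong Exponential Time Hypothesis, forward-propagation has the optimal exponent on every acyclic shape with the tree property and at least one equation.

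## 1 Introduction

Many string solvers store what they know about a variable in a finite automaton and pass that information along the equations. Whether this decides a constraint, and at what cost, depends heavily on how the equations fit together.

The certified solver CertiStr of Kan, Lin, Rümmer and Schrader [13] makes this dependence explicit. Its input separates the concatenation constraints from a map that gives each variable an automaton. Its forward-propagation algorithm is complete when the concatenation constraints are acyclic and have the *tree property*, whatever the automata are. Its two limitations are also traced to the concatenation constraints. A variable used twice on right-hand sides can lead to the answer *unknown*, and a variable defined many times makes the automata explode.

Completeness of propagation has since been proved for larger fragments [11]. We ask the question behind both limitations: **for which concatenation structures does any complete and efficient algorithm exist?**

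**Contributions.** We answer this question in the input model of [13]. Equations contain no constants, literals are expressed by automata, and every variable may carry an arbitrary automaton.

- **Fixed systems (Theorem 7.1).** Every fixed system is in NL or PSPACE-complete, according to whether its thickness is finite. The upper bound and particular hard examples were known [2, 3]. We prove that *every* remaining system is hard.
- **Classes of shapes (Theorem 7.2).** Every decidable class falls into one of four cases, determined by thickness and treewidth. Unless FPT = W[1], the first case contains all classes solvable in polynomial time.
- **Exponents (Theorems 7.3 and 7.4).** Under the Exponential Time Hypothesis (ETH), we determine the exponent on decidable classes of finite-thickness shapes up to a logarithmic factor. Under its strong version (SETH), the exponent for an acyclic shape with the tree property and at least one equation is exactly its thickness. Forward-propagation attains it.
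- **Unconstrained variables (Theorem 7.5).** If only designated variables carry automata, we still characterize the fixed-parameter tractable decidable classes, assuming FPT ≠ W[1].

The proofs are conventional and have not been mechanized.

## 2 Motivating Examples

Suppose that the lengths of all variables are fixed. The equations then say only that certain positions hold the same letter. Thickness measures how many positions can be tied together in this way. The following acyclic families illustrate the four cases.

**A ring.** Take $x_i=y_iy_{i+1}$, with indices modulo $k\ge3$. The tree property fails. A position of $y_i$ is tied to one position of $x_i$ and one of $x_{i-1}$, so the thickness is 3. The dependence graph is a cycle. This family is solvable in polynomial time.

**A grid.** Take $x_{uv}=y_uy_v$ for each edge $uv$ of a square grid. The thickness is at most 5, but the treewidth is unbounded. This family is W[1]-complete.

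**Repeated definitions.** Take $x=x_1x_1\wedge\dots\wedge x=x_kx_k$, the family used in [13] to exhibit state explosion. The dependence graph is a star and the thickness is $k+2$. This family is XNL-complete. The test in [13] has no regular constraints, so simplifying automata can repair it. Once automata are attached, SETH excludes running time $O(m^{k+2-\varepsilon})$ in their size $m$.

**Commutation.** Take $z=xy\wedge z=yx$. If $|x|=1$ and $|y|=n$, all $2n+2$ positions are tied together. The thickness is infinite, and this one shape is PSPACE-complete.

## 3 String Constraints and Their Shapes

Fix a finite alphabet $\Sigma\supseteq\{0,1\}$. A *system* $E$ has a finite set $X$ of variables and finitely many equations $U=V$ with $U,V\in X^*$. A *shape* is a system whose equations all have the form $x=yz$. The three variables need not be distinct, and cyclic dependencies are allowed.

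A *solution* of $E$ is a map $\sigma$ from $X$ to words over any alphabet such that $\sigma(U)=\sigma(V)$ for every equation. Its length is $|\sigma|=\sum_x|\sigma(x)|$. Morphic images of solutions are solutions.

A *string constraint* consists of $E$ and one NFA $\mathcal A_x$ over $\Sigma$ for each $x\in X$. It is *satisfiable* if some solution has $\sigma(x)\in\mathcal L(\mathcal A_x)$ for all $x$. We write $m\ge2$ for a bound on the total number of states and transitions.

In the problem $\mathrm{Sat}(E)$, the system is fixed and the automata are the input. In $\mathrm{Sat}(\mathcal C)$, the shape is also input and is promised to belong to the class $\mathcal C$. Its size is the parameter.

**Definition 3.1 (Thickness).** A *length vector* is an $n\in\mathbb N^X$ that gives both sides of every equation the same length. Its *positions* are the pairs $(x,i)$ with $1\le i\le n_x$. Each side of an equation spells a sequence of positions, and we *link* the $j$-th position on the left with the $j$-th on the right. The connected components are called *position classes*.

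The *thickness* $t(E)\in\mathbb N\cup\{\infty\}$ is the supremum of the sizes of position classes, over all length vectors.

Thus an assignment with length vector $n$ is a solution exactly when its letters are constant on each position class.

**Definition 3.2 (Dependence graph).** A variable is *null* if it is empty in every solution. The graph $D(E)$ of a shape has the non-null variables as vertices. Two distinct vertices are adjacent if one is the left-hand side of an equation and the other occurs on its right. We write $\mathrm{tw}(E)$ for its treewidth.

Every length vector is realized by a solution over one letter. Null variables can therefore be found by linear programming.

XNL consists of the parameterized problems solvable in nondeterministic space $f(k)\log N$, where $f$ is computable and $N$ is the input size. Parameterized hardness refers to fpt-reductions, and PSPACE-hardness to polynomial-time reductions. A *binary CSP on a graph* assigns a binary relation over a finite domain to each edge. It asks for values of the vertices satisfying all these relations.

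We use the following known results.

- **(K1)** Satisfiability of string constraints is in PSPACE [6, 20].
- **(K2)** Intersection nonemptiness for $k$ DFAs over $\{0,1\}$ is PSPACE-complete [15]. With parameter $k$ it is XNL-complete [22].
- **(K3)** On any decidable class of graphs of unbounded treewidth, binary CSP is W[1]-hard, parameterized by the size of the graph [9, 10]. Under ETH it cannot be solved in time $f(G)N^{o(\mathrm{tw}(G)/\log\mathrm{tw}(G))}$, for any $f$ [19].
- **(K4)** A CSP with explicitly listed relations is solvable in time $N^{O(b)}$, given a tree decomposition with bags of size at most $b$ in which every constraint scope lies in a bag. Evaluating existential first-order sentences, parameterized by their length, is in W[1] [8].

## 4 Principal Solutions

We say that $\sigma$ is an *instance* of $\pi$ if $\sigma=\varphi\circ\pi$ for a nonerasing morphism $\varphi$ on the letters of $\pi$. A solution $\pi$ is *principal* if, whenever $\pi=\varphi\circ\rho$ for a solution $\rho$ and a nonerasing $\varphi$, the morphism $\varphi$ is an injective renaming of letters. The *multiplicity* of a letter in $\pi$ is its total number of occurrences in the words $\pi(x)$.

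### 4.1 The Splitting Procedure

We recall the classical procedure for finding principal solutions [12, 16]. It builds a forest whose nodes are labelled by maps $\nu:X\to X^*$.

There is one root for each $Z\subseteq X$. It fixes the variables in $Z$ and erases the others. A node that is a solution is *terminal* and has no children.

At any other node, take the first equation with $\nu(U)\ne\nu(V)$ and cancel the longest common prefix of these words. If one remainder is empty, the node has no children. Otherwise the remainders begin with distinct letters $c,d$. The children are the maps $\tau\circ\nu$, where $\tau$ is one of
$$d\mapsto c,\qquad c\mapsto dc,\qquad d\mapsto cd .$$

The first substitution removes a letter and preserves $|\nu|$. Each of the others increases $|\nu|$ and at most doubles it.

### 4.2 Lemmas for Splitting

**Lemma 4.1 (Descent).** *The nodes of which a solution $\sigma$ is an instance form a single path from a root to a terminal node. For fixed $E$, this path is computable in time polynomial in $|\sigma|$. Up to renaming, the terminal nodes are exactly the principal solutions.*

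*Proof.* Consider the pairs $(\nu,\varphi)$ with $\sigma=\varphi\circ\nu$ and $\varphi$ nonerasing. Exactly one has $\nu$ a root.

Suppose that $\nu$ is not terminal. The two remainders have equal images under $\varphi$, so both are nonempty. Moreover, $\varphi(c)$ and $\varphi(d)$ are equal or one is a proper prefix of the other. Hence there is exactly one of the three substitutions $\tau$, and exactly one nonerasing $\varphi'$, with $\varphi=\varphi'\circ\tau$. Conversely, every pair $(\tau\circ\nu,\varphi')$ arises in this way from $(\nu,\varphi'\circ\tau)$.

The pairs therefore form one path. The sum $\sum_c|\varphi(c)|$ decreases at each step, so the path reaches a terminal node within $|\sigma|$ steps. All its nodes have length at most $|\sigma|$, which gives the time bound.

A principal solution is an instance of a terminal node, and hence a renaming of it. Conversely, let $\pi$ be terminal, and let $\pi=\psi\circ\rho$ with $\rho$ a solution and $\psi$ nonerasing. Write $\rho=\varphi\circ\pi'$ with $\pi'$ terminal and $\varphi$ nonerasing. Then $\pi$ is an instance of both terminal nodes, so $\pi'=\pi$. The equation $\pi=\psi\circ\varphi\circ\pi$ forces $\psi\circ\varphi$ to be the identity on letters. Thus $\psi$ is a renaming. ∎

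In particular, every solution is an instance of a principal solution, and a principal solution uses at most $|X|$ letters.

**Lemma 4.2 (Multiplicity).** *The letters of a principal solution correspond exactly to its position classes. The thickness $t(E)$ is the supremum of the multiplicities in principal solutions.*

*Proof.* Given a principal $\pi$, assign a different letter to each of its position classes. This produces a solution that maps letter by letter onto $\pi$. By principality, that map is injective.

Now take any length vector $n$. Write the corresponding one-letter solution as an instance $\varphi\circ\pi$ of a principal solution. Define
$$\varphi'(c)=(c,1)(c,2)\cdots(c,|\varphi(c)|).$$
The solution $\varphi'\circ\pi$ has length vector $n$, so it is constant on each position class. Each letter $(c,j)$ occurs as often as $c$ occurs in $\pi$. This bounds the size of every position class of $n$. ∎

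The second part of the next lemma is the key to the dichotomy. Arbitrarily long principal solutions alone would not give a polynomial reduction, because their lengths might be too far apart.

**Lemma 4.3 (Finitely many, or at every scale).**

1. *If $t(E)$ is finite, there are finitely many principal solutions up to renaming, and they can be computed from $E$.*
2. *If $t(E)$ is infinite, then given $k\ge1$ one can compute a principal solution with a letter of multiplicity at least $k$ in time polynomial in $k$. The polynomial depends on $E$.*

*Proof.* Call a node $\nu$ *live* if some instance of it is a solution. By considering instances over one letter, we see that this holds exactly when
$$\sum_c\bigl(|\nu(U)|_c-|\nu(V)|_c\bigr)\ell_c=0\qquad\text{for all equations }U=V \tag{1}$$
has a positive integer solution. Here $|u|_c$ counts the occurrences of $c$ in $u$. Liveness is decidable by linear programming. Terminal nodes and ancestors of live nodes are live. By Lemma 4.1, every live node has a terminal node at or below it.

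(1) Terminal nodes have length at most $t(E)|X|$. A path has at most $|X|$ steps that remove a letter, and all other steps increase the length. Live nodes thus have bounded depth. Exploring them terminates and finds all terminal nodes.

(2) Put $N=k|X|+1$. By Lemma 4.2, some terminal node has length at least $N$. Let $\nu$ be the first node on its path with $|\nu|\ge N$. Roots are shorter than $N$, so $|\nu|\le2N$.

For this node, (1) has at most $|X|$ unknowns and coefficients of size $O(N)$. Adding the inequalities $\ell_c\ge1$ gives a nonempty polyhedron with a vertex. Apply Cramer's rule to that vertex and clear its denominator. Since (1) is homogeneous, we obtain a positive integer solution with entries $O(N^{|X|})$.

Hence $\nu$ has an instance $\sigma$ that is a one-letter solution of length $O(N^{|X|+1})$. The descent of $\sigma$ passes through $\nu$, so it ends at a principal solution of length at least $N$.

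To find such a solution, enumerate length vectors in order of total length. Run the descent on each corresponding one-letter solution, and stop when the terminal node has length at least $N$. Since $|X|$ is fixed, only polynomially many vectors are examined. The result has at most $|X|$ letters, so one has multiplicity at least $k$. ∎

## 5 Algorithms

### 5.1 Solving Through Principal Solutions

The *cuts* of a solution $\pi$ are the pairs $(x,i)$ with $0\le i\le|\pi(x)|$. The $i$-th letter occurrence in $\pi(x)$ has the two *ends* $(x,i-1)$ and $(x,i)$. Let $S_c$ be the set of ends of all occurrences of $c$.

The graph $G(\pi)$ has the cuts as vertices and makes each $S_c$ a clique. The *width* $w(E)$ is the supremum of $\mathrm{tw}(G(\pi))$ over principal solutions. Since $|S_c|$ exceeds the multiplicity of $c$, we have $t(E)\le w(E)$.

Given the automata, form a CSP $P_\pi$ that assigns a state of $\mathcal A_x$ to each cut of $x$, subject to two conditions:

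- the first cut of each variable receives an initial state, and the last an accepting state;
- for each letter $c$, a single word leads from the left state to the right state of every occurrence of $c$.

The second condition is a reachability test in a product with one automaton for each occurrence of $c$.

**Lemma 5.1 (Finite thickness).** *If $t(E)$ is finite, satisfiability is decidable in nondeterministic space $f(E)\log m$, and in time $f(E)m^{O(w(E)+1)}$. The algorithms are uniform in $E$, and $f$ is computable on systems of finite thickness.*

*Proof.* A satisfying assignment is an instance of some principal $\pi$, and its accepting runs solve $P_\pi$. Conversely, a solution of $P_\pi$ supplies a word for each letter. Substituting these words into $\pi$ satisfies the constraint.

List the principal solutions using Lemma 4.3. For the space bound, guess $\pi$ and the states, and then guess each required word one letter at a time. For the time bound, tabulate the constraints of each $P_\pi$. Each involves at most $w(E)+1$ cuts and at most $w(E)$ automata. Then apply (K4). ∎

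### 5.2 A Polynomial-Time Algorithm

Even at bounded thickness, a shape can have exponentially many principal solutions. We avoid listing them by showing that they can be described locally.

**Lemma 5.2 (Locality).** *Let $E$ be a shape with $t(E)\le t$, where $t\ge1$. Then:*

1. *$D(E)$ has maximum degree at most $2t-2$;*
2. *$|\pi(x)|\le(2t)^t$ for every principal $\pi$ and every variable $x$;*
3. *$\mathrm{tw}(E)\le w(E)$.*

*Proof.* Length vectors are closed under addition. So some solution, and hence some principal solution $\pi^*$, makes all non-null variables nonempty.

(1) If $v$ is adjacent to $x$, then $\pi^*(v)$ contains the first or the last letter of $\pi^*(x)$. Each of these letters occurs in at most $t-1$ other variables.

(2) We make two observations about a letter $c$ of $\pi$.

First, the variables containing $c$ induce a connected subgraph of $D(E)$. Otherwise, rename $c$ to a fresh letter in one component. In any equation, all variables containing $c$ lie in the same component, so the result is a solution. It maps noninjectively onto $\pi$, contradicting principality.

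Second, $c$ is the first letter of some $\pi(v)$. Otherwise every $\pi(v)$ factors over the code $\{dc^j:d\ne c,\ j\ge0\}$. Replacing each code word by its own letter gives a shorter solution of which $\pi$ is an instance. This is again a contradiction.

Consequently, each letter of $\pi(x)$ begins $\pi(v)$ for some $v$ within distance $t-1$ of $x$. By (1), there are at most $(2t)^{t-1}$ such variables. Each letter occurs at most $t$ times, giving the bound.

(3) The cuts of each variable form a connected subgraph of $G(\pi^*)$. Adjacent variables share a letter, so these subgraphs are adjacent. Contracting them shows that $D(E)$ is a minor of $G(\pi^*)$. ∎

**Lemma 5.3 (Bounded thickness).** *For each fixed $t$, satisfiability for shapes of thickness at most $t$ is in NP and in W[1]. If their treewidth is also bounded, it is in polynomial time.*

*Proof.* Assume $t\ge1$. First check that the automata of null variables accept the empty word, and give these variables length zero.

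A *label* of a non-null variable $x$ is a sequence $q_0,\dots,q_{n_x}$ of states of $\mathcal A_x$, with $q_0$ initial, $q_{n_x}$ accepting, and $0\le n_x\le(2t)^t$. There are polynomially many labels. Call a labelling *good* if:

- the numbers $n_x$ form a length vector;
- for each position class, one word leads from $q_{i-1}$ to $q_i$ in $\mathcal A_x$ for all its positions $(x,i)$.

A good labelling yields a satisfying assignment by substituting these words for the positions. Conversely, a satisfying assignment yields a good labelling through its principal solution, by Lemmas 4.2 and 5.2.

Let $B_x$ be the ball of radius $t+1$ around $x$ in $D(E)$. It has at most $(2t)^{t+1}$ vertices. The *local test at $x$* considers the equations whose non-null variables all lie in $B_x$. It checks their lengths and forms their links. It then checks that every component meeting $x$ has at most $t$ positions and admits a common word.

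A labelling is good exactly when it passes all local tests. Indeed, every equation with a non-null variable is examined by some test, so either condition makes $n$ a length vector. A position class meeting $x$ then has at most $t$ positions and stays within distance $t-1$ of $x$. Every equation involving one of its variables is examined at $x$. The local components meeting $x$ are therefore exactly the position classes meeting $x$.

The tests have bounded arity and use products of at most $t$ automata. They can be tabulated in polynomial time. The resulting CSP has at most $|X|$ variables and constraints, which gives membership in NP and, by (K4), in W[1].

If $\mathrm{tw}(E)\le k$ for a fixed $k$, compute a tree decomposition of $D(E)$ of that width [4]. Replace each vertex $x$ in each bag by $B_x$. A vertex $v$ now lies in the bags that originally met $B_v$. These form a subtree, because $B_v$ is connected. We obtain a tree decomposition covering every test, with bags of size at most $(k+1)(2t)^{t+1}$. Apply (K4). ∎

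The hypothesis on thickness can itself be checked efficiently.

**Lemma 5.4 (Recognition).** *For fixed $t$, whether a shape has thickness at most $t$ is decidable in polynomial time.*

*Proof.* The thickness exceeds $t$ exactly when, for some length vector, there are $t+1$ distinct positions joined by a tree of links. Enumerate the tree, the variable at each vertex, and the equation and right-hand occurrence responsible for each edge. Also enumerate a strict order on the positions that lie in the same variable. There are polynomially many choices.

What remains are the length equations, $n\ge0$, bounds $0<p\le n_x$, the chosen inequalities, and link equations $p'=p$ or $p'=p+n_y$. All are homogeneous and linear. They have an integer solution exactly when they have a rational one, so linear programming applies. ∎

## 6 Lower Bounds

We use the automata to impose a chosen principal solution as a skeleton. The equations then force all occurrences of a letter to carry the same data.

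For $r\ge1$ and $u\in\{0,1\}^*$, write $1^r0u=s_1\cdots s_n$. The *block* with *tag* $r$ and *content* $u$ is
$$[r,u]=000\;1s_1\;1s_2\cdots1s_n\;01 .$$
Reading pairs after the initial $000$ shows that blocks form a prefix code. A block contains $000$ only at its start and ends in $1$. Hence distinct occurrences of blocks in a word never overlap.

Let $\pi$ be principal, with its letters numbered from 1. An assignment *follows $\pi$* if it is obtained by replacing each occurrence of each letter $c$ by some block with tag $c$.

**Lemma 6.1 (Equal contents).** *If a solution follows $\pi$, all its blocks with the same tag are equal.*

*Proof.* Since blocks form a code, treating each distinct block as a letter gives a solution $\rho$. The morphism that reads tags sends $\rho$ to $\pi$. By principality it is injective. ∎

**Lemma 6.2 (Embedding an intersection).** *Suppose that a letter has multiplicity at least $k$ in a principal solution $\pi$. From $\pi$ and DFAs $\mathcal B_1,\dots,\mathcal B_k$ over $\{0,1\}$, one can construct a constraint with system $E$ that is satisfiable exactly when $\bigcap_i\mathcal L(\mathcal B_i)\ne\emptyset$. Its size and construction time are*
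$$O\Bigl(\sum_i|\mathcal B_i|+|X|(|\pi|+1)\Bigr).$$

*Proof.* Select $k$ occurrences of that letter. Let the automata require that the assignment follows $\pi$ and that the $i$-th selected block has content in $\mathcal L(\mathcal B_i)$. Other contents are unrestricted. Each automaton performs its tests one after another, which gives the bound.

By Lemma 6.1, a satisfying assignment supplies a word in the intersection. Conversely, use such a word as the content of every block. The result is a morphic image of $\pi$ and satisfies all the automata. ∎

**Lemma 6.3 (Embedding a CSP).** *Given a principal $\pi$ and a binary CSP on $G(\pi)$ with nonempty domain $\Delta$, one can construct an equisatisfiable constraint with system $E$ in time $(|X|+|\pi|+|\Delta|)^{O(1)}$. The exponent is an absolute constant.*

*Proof.* Encode the elements of $\Delta$ by bit strings of one fixed logarithmic length. The automata require that the assignment follows $\pi$. The content of a block with tag $c$ must list one value $u(s)$ for each $s\in S_c$, in a fixed order.

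As it reads its word, $\mathcal A_x$ guesses a value $d(s)\in\Delta$ for each cut $s$ of $x$. Within a block it remembers the values at the two ends. For each end $s$, it checks that $u(s)=d(s)$. For each other $s'\in S_c$, it checks that $(d(s),u(s'))$ satisfies the relation on the edge $ss'$. The automaton stores only two values, the entry being read, and its place in the word. This gives the size bound.

A solution of the CSP supplies one list for each letter, and hence a satisfying morphic image of $\pi$.

Conversely, take a satisfying assignment and accepting runs. By Lemma 6.1, each letter $c$ has a single list $u_c$. Every $s\in S_c$ is an end of an occurrence of $c$, so $u_c(s)=d(s)$. Every edge lies in some $S_c$, and its relation has therefore been checked on the values $d$. Isolated vertices may take any value. ∎

## 7 The Classification

### 7.1 Fixed Systems

**Theorem 7.1 (Dichotomy).** *Let $E$ be a fixed constant-free system of word equations, with one input automaton for each variable. If $t(E)$ is finite, then $\mathrm{Sat}(E)$ is in NL. Otherwise it is PSPACE-complete.*

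*Proof.* The finite case is Lemma 5.1. In the infinite case, membership is (K1). Given $k$ DFAs, Lemma 4.3 finds in polynomial time a principal solution with a letter of multiplicity at least $k$. Lemma 6.2 completes a reduction from (K2). ∎

### 7.2 Classes of Shapes

**Theorem 7.2 (Four cases).** *Let $\mathcal C$ be a decidable class of shapes. The complexity of $\mathrm{Sat}(\mathcal C)$ is as follows.*

| Thickness on $\mathcal C$ | Treewidth on $\mathcal C$ | Complexity |
|---|---|---|
| bounded | bounded | polynomial time |
| bounded | unbounded | W[1]-complete, and in NP |
| finite on every member, but unbounded | arbitrary | XNL-complete |
| infinite on some member | arbitrary | PSPACE-complete, already on that member |

*If FPT ≠ W[1], then $\mathrm{Sat}(\mathcal C)$ is solvable in polynomial time exactly in the first case. The same holds for fixed-parameter tractability.*

*Proof.* The first row and the upper bounds in the second are Lemma 5.3.

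For hardness in the second row, Lemma 5.2 shows that $w$ is unbounded on $\mathcal C$. Using Lemma 4.3, compute a sequence of shapes $E_i\in\mathcal C$ and principal solutions $\pi_i$ such that
$$\mathrm{tw}(G(\pi_i))=w(E_i)\quad\text{is strictly increasing.} \tag{2}$$
The graph $G(\pi_i)$ has at least $i$ vertices. These graphs thus form a decidable class, and $(E_i,\pi_i)$ can be recovered from the graph within a computable bound. Lemma 6.3 gives an fpt-reduction from binary CSP on this class. Apply (K3).

In the third row, membership follows from Lemma 5.1. Since $\mathcal C$ is decidable, $f(E)$ has a computable bound in terms of the size of $E$. For hardness, given $k$, search $\mathcal C$ for a shape with a principal solution in which some letter has multiplicity at least $k$. The search depends only on $k$. Apply Lemma 6.2 and (K2).

The fourth row follows from Theorem 7.1 and (K1).

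Finally, the last three rows are all W[1]-hard, since the clique problem belongs to both XNL and PSPACE. ∎

**Theorem 7.3 (The exponent in general).** *Let $\mathcal C$ be a decidable class of shapes, each of finite thickness. Then $\mathrm{Sat}(\mathcal C)$ is solvable in time $f(E)m^{O(w(E)+1)}$ for a computable $f$. If $w$ is unbounded on $\mathcal C$ and ETH holds, it is not solvable in time $g(E)m^{o(w(E)/\log w(E))}$, for any $g$.*

*Proof.* The upper bound is Lemma 5.1. For the lower bound, choose a sequence as in (2). The reduction of Lemma 6.3 increases exponents by only a constant factor. The proposed algorithm would therefore contradict (K3). ∎

### 7.3 Optimality of Forward-propagation

A *tree shape* has acyclic dependencies, and each variable occurs at most once among all its right-hand sides. Forward-propagation processes the variables from the leaves upward. For each equation $x=yz$, it intersects the automaton of $x$ with the concatenation of the refined automata of $y$ and $z$. For a tree shape, the constraint is satisfiable exactly when all refined automata are nonempty [13].

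Define
$$d(x)=1+\sum_{(x=yz)\in E}\max\{d(y),d(z)\}.$$

**Theorem 7.4 (Optimal exponent).** *Let $E$ be a fixed tree shape with at least one equation. Then:*

1. *$t(E)=\max_x d(x)$;*
2. *forward-propagation, implemented with adjacency lists, decides $\mathrm{Sat}(E)$ in time $O(m^{t(E)})$;*
3. *under SETH, no algorithm decides it in time $O(m^{t(E)-\varepsilon})$ with $\varepsilon>0$.*

*Statement (3) also holds for every system with $2\le t(E)<\infty$.*

*Proof.* (1) A position of $x$ is linked to exactly one position on the right of each equation defining $x$. It is linked to at most one position in a parent variable. Each position class is therefore a tree descending from one position of a root variable $r$. By induction, it has at most $d(r)$ elements.

The maximum of $d$ is attained at a root $r$. Starting there, select a child with the larger value of $d$ in every equation defining a selected variable. The tree property ensures that exactly $d(r)$ variables are selected. Give them length 1 and all others length 0. This is a length vector with a position class of size $d(r)$.

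(2) Normalize the input automata in linear time to have one initial state each. The number of initial states in any constructed automaton is then bounded in terms of $E$. Concatenation consequently takes time and space linear in the sum of the sizes. Intersection takes time and space linear in their product. By induction, the automaton for $x$ is built in time $O(m^{d(x)})$. Emptiness is tested in linear time.

(3) We include the standard reduction to automata intersection; see [22]. Put $k=t(E)\ge2$. Given a CNF formula with $n$ variables and $M$ clauses, divide the variables into $k$ nearly equal groups.

Consider binary words that list an assignment, followed by one group number for each clause. The $i$-th DFA remembers the assignment to group $i$. Whenever a clause is allocated to group $i$, it checks that this partial assignment satisfies the clause. The DFAs have size $2^{n/k}(n+M)^{O(1)}$, and their intersection is nonempty exactly when the formula is satisfiable.

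Apply Lemmas 4.2 and 6.2. An $O(m^{k-\varepsilon})$ algorithm, where we may assume $\varepsilon<1$, would solve CNF satisfiability in time $2^{(1-\varepsilon/k)n}(n+M)^{O(1)}$. This contradicts SETH. The argument did not use the tree property. ∎

### 7.4 Variables Without Regular Constraints

Desugaring introduces auxiliary variables that carry no automaton. To account for them, consider pairs $(E,Y)$, where $E$ is a shape and automata are supplied only for $Y\subseteq X$.

A *trace* is the restriction of a solution to $Y$. Define principal traces as in Section 4, with traces in place of solutions. Let $t(E,Y)$ be the supremum of their multiplicities, and $w(E,Y)$ the supremum of the treewidths of their graphs $G(\pi)$. As before, $t(E,Y)\le w(E,Y)$.

**Theorem 7.5 (Designated variables).** *For a decidable class of pairs $(E,Y)$, parameterized by their size, satisfiability is:*

1. *fixed-parameter tractable if $w(E,Y)$ is bounded;*
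2. *W[1]-complete if $t(E,Y)$ is bounded and $w(E,Y)$ is not;*
3. *XNL-hard if $t(E,Y)$ has no finite bound.*

*Proof.* Every trace is an instance of a principal trace. Indeed, each proper generalization either shortens it, or preserves its length and increases its number of letters.

A principal trace is an instance of the restriction of a principal solution, and hence a renaming of that restriction. It therefore has at most $|X|$ letters.

Whether a given tuple of words is a trace is decidable by Makanin's theorem [18], since additional letters in the other variables may be erased. Principality is then decidable too: up to renaming, only finitely many tuples are no longer than the given one.

If $t(E,Y)\le t$ throughout the class, we can list all principal traces by examining tuples of length at most $t|X|$. As in Lemma 5.1, the constraint is satisfiable exactly when one of their CSPs $P_\pi$ is. These have arity at most $\max\{1,2t\}$, and each relation can be tabulated in polynomial time. Both upper bounds follow from (K4).

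For the lower bounds, Lemma 6.1 needs replacing, because an auxiliary variable may end inside a block. Let $J$ exceed the number of equations. Represent each occurrence of $c$ in a principal trace $\pi$ by $J$ consecutive blocks, whose tags encode $(1,c),\dots,(J,c)$. Apply the original test to each of these blocks. In Lemma 6.3, use the same two guessed end values for all of them. Repeating the intended content $J$ times proves completeness as before.

For soundness, let $\sigma$ be a satisfying assignment. Blocks do not overlap, so at most one crosses the boundary between $\sigma(y)$ and $\sigma(z)$ in each equation $x=yz$. There is thus an index $j$ for which no block with a tag $(j,c)$ crosses any such boundary.

Let $\rho(v)$ be the sequence of blocks of index $j$ occurring in $\sigma(v)$, regarded as letters. By the choice of $j$, the map $\rho$ is a solution. Reading tags sends its trace onto $\pi$. By principality, all blocks tagged $(j,c)$ in the designated variables are equal.

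The soundness arguments of Lemmas 6.2 and 6.3 now apply to these blocks. Searching the class for principal traces of increasing treewidth or multiplicity gives the two hardness results, as in Theorem 7.2. ∎

## 8 Related Works

*Fixed word equations.* The closest earlier work on Theorem 7.1 is by Barceló and Muñoz [3]. They obtain an NL bound for fixed equations with finitely many minimal solutions, and exhibit a fixed equation that is PSPACE-complete. Anderson et al. [2] study whether an automaton accepts a power or an instance of a pattern. Our theorem supplies the general converse for constant-free systems. Day, Manea and Nowotka [5] give hardness results for restricted equations that are part of the input.

*Structural tractability.* Theorem 7.2 is a counterpart for strings of the classifications of Grohe, Schwentick and Segoufin [10] and Grohe [9]. We use their lower bounds and that of Marx [19]. Figueira and Ramanathan [7] classify graph queries with synchronous relations into fixed-parameter tractable, W[1]-complete and XNL-complete cases. Concatenation is not synchronous, and the positions it identifies depend on the solution. This accounts for our fourth case and for the need for Lemmas 4.3 and 5.2.

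*Decidable fragments.* The straight-line [17], chain-free [1] and orderable [11] fragments, like the tree property [13], guarantee completeness of particular procedures. Our lower bounds concern all algorithms.

*Combinatorics on words.* Principal solutions and their generation are classical [12, 16]. Linking positions appears in the work of Plandowski and Rytter [21]. The use of factors that avoid variable boundaries in Section 7.4 follows an idea of Karhumäki, Mignosi and Plandowski [14].

## 9 Conclusion and Future Works

When every variable may carry an automaton, and assuming FPT ≠ W[1], bounded thickness and bounded treewidth together characterize the tractable decidable classes of shapes. The tree property is neither necessary nor sufficient for polynomial time. On tree shapes, however, SETH rules out improving the exponent of forward-propagation.

Two extensions are not settled here. The first is to build constants into the fixed equations. Thickness is then no longer the right criterion: $xa=ax$ ties all positions of $x$ together, yet only says that $x\in a^*$. The second is to decide whether the third case of Theorem 7.5 splits into XNL-complete and PSPACE-complete cases, as it does when every variable carries an automaton.
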